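\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\title{A short proof of the fluid limits of\\ piecewise deterministic Monte Carlo algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bouncy Particle Sampler and the Zig-Zag Sampler are Monte Carlo methods built on Piecewise Deterministic Markov Processes (PDMPs). Agrawal, Bierkens, Kamatani and Roberts showed that, for a convex potential at low temperature, both follow a deterministic flow when started away from the mode. We give a short, self-contained proof of this result in all three of its regimes. The distance from the sampler to its limit is controlled by the accumulated ascent of the trajectory, and one application of Dynkin's formula shows that this ascent is small. The argument needs no decomposition into cycles, no convergence of hitting times and no weak convergence theory.

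The proof also gives explicit rates. For the Zig-Zag Sampler it dispenses with the diagonal-dominance hypothesis, and so establishes the quadratic-program description of the limit that had been derived formally in the general case. For the Bouncy Particle Sampler with frequent refreshment, it corrects the stated limiting speed by a factor of two.
\end{abstract}

\section{Introduction}

Samplers based on Piecewise Deterministic Markov Processes (PDMPs) move along straight lines and change direction at random times. The best-known examples are the Bouncy Particle Sampler \cite{PdW,BVD} and the Zig-Zag Sampler \cite{BFR}. This paper concerns their transient regime, in which the process starts far from the bulk of the target and has to travel towards it.

Fluid limits, in the tradition of \cite{Kurtz}, describe such motion by a differential equation. They were applied to Metropolis--Hastings algorithms in \cite{CRR,FMMP}, and to the Zig-Zag Sampler with large data sets in \cite{ABR}; see \cite{Bierkens} for a survey of the PDMP literature. Our starting point is the work of Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR}. Their main result identifies the fluid limit under a convex potential in three regimes: the Bouncy Particle Sampler with low and with high refreshment rate (their Theorems 3.1 and 3.4), and the Zig-Zag Sampler with diagonally dominant Hessian (their Theorem 4.1). The main difficulty is what they call \emph{snapping}. The limit slides along a surface on which an event rate vanishes, while the sampler oscillates rapidly around it.

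The proof in \cite{ABKR} follows the phases of the motion. Snapping is controlled by cutting the signed event rate into cycles between consecutive zeros, and the phases are joined at the hitting times of the sliding surfaces. The cycle argument requires each signed rate to increase between its jumps, which is the reason for diagonal dominance. The high-refreshment regime is treated separately, by a limit theorem for semimartingales.

We instead compare the sampler with its limit over all phases at once. The comparison is in terms of the \emph{accumulated ascent} $\Lambda_t$, the amount of potential that the trajectory has climbed by time $t$. At temperature $\varepsilon$ and refreshment rate $\rho$, its mean is $O(\sqrt{\varepsilon(1+\rho)})$. Each regime then follows from Gronwall's inequality and one observation.

\begin{itemize}
\item[(i)] For the Bouncy Particle Sampler with low refreshment rate, one extra scalar variable turns free flight and sliding into a single locally Lipschitz differential equation. Every trajectory of the sampler solves this equation up to an error $O(\Lambda_t)$.
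\item[(ii)] With high refreshment rate, the velocity may be replaced by its downhill reflection at a cost $O(\Lambda_t)$. Bounces leave the reflected velocity unchanged, so only the refreshments need to be averaged.
\item[(iii)] The Zig-Zag limit is steepest descent with velocities in the cube $[-1,1]^N$, and the sampler falls short of steepest descent by exactly $2\Lambda_t$. By convexity, a path with a small shortfall stays close to the limit.
\end{itemize}

Several ingredients have earlier sources. The Dynkin estimate of $\Lambda_t$ appears, without refreshment, in Proposition A.2 of \cite{ABKR}, and a related computation is used in \cite{LuLuo} to count events. We include its proof. The use of the tangential velocity as a slow variable also comes from \cite{ABKR}, and our Lemma~\ref{lem:reflect} takes the place of their sign-flip inequality. Step (ii) is an instance of the perturbed test function method \cite{Kushner}. The flow in (iii) is known in optimisation as the sign gradient flow; see \cite{LMHG} for its existence and its descent identity. The functional with which we prove its stability is borrowed from the uniqueness argument of Mielke and Theil \cite{MT} for rate-independent systems. No result of \cite{ABKR} is assumed.

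Section~\ref{sec:pdmp} defines the samplers and states the bound on the ascent. Sections~\ref{sec:bps} and~\ref{sec:zz} state the limit theorems for the two samplers, and Section~\ref{sec:discussion} discusses their scope. The proofs are collected in Appendix~\ref{app}.

\subsection{Setting for the fluid limit}

For a potential $U:\R^N\to\R$, the samplers target $\Pi^\varepsilon(\dif x)\propto\exp(-U(x)/\varepsilon)\,\dif x$. We let $\varepsilon\to0$ with the dimension fixed, and rescale neither space nor time. For a path $f$ we write
\[
\|f\|_t=\sup_{0\le s\le t}|f_s|.
\]
Errors are measured by $\E[1\wedge\|f\|_t]$, which tends to zero exactly when $\|f\|_t\to0$ in probability.

\subsection{Problem setup}

The following hypothesis, which is that of \cite{ABKR}, is in force throughout.

\begin{assumption}\label{ass}
The function $U\in C^1(\R^N)$ tends to infinity as $|x|\to\infty$ and has exactly one critical point $x^*$. On $\X=\R^N\setminus\{x^*\}$ it is of class $C^3$, and its Hessian $H(x)=\nabla^2U(x)$ is positive definite.
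\end{assumption}

Thus $x^*$ is the unique minimiser of $U$. On each compact subset of $\X$ we have
\begin{equation}\label{eq:kappa}
\underline\kappa\,I\le H(x)\le\overline\kappa\,I
\end{equation}
for some $0<\underline\kappa\le\overline\kappa$, and $|\nabla U|$ is bounded away from zero. For a limiting flow $\phi_t(x)$ and $\gamma>0$, the transient regime ends at
\[
\tau(x;\gamma)=\inf\{t>0:U(\phi_t(x))\le U(x^*)+\gamma\}.
\]

\section{Piecewise Deterministic Markov processes}\label{sec:pdmp}

\subsection{The samplers and their extended generators}

Put
\[
\lambda(x,v)=v^\top\nabla U(x),\qquad n(x)=\frac{\nabla U(x)}{|\nabla U(x)|},\qquad n^\perp(x)=I-n(x)n(x)^\top,
\]
with the convention $n(x^*)=0$, and let $W\sim\mathcal N(0,I_N)$. The Bouncy Particle Sampler with refreshment rate $\rho\ge0$ has extended generator
\begin{align*}
\mathcal L^\varepsilon f(x,v)=v^\top\nabla_xf(x,v)&+\varepsilon^{-1}\lambda(x,v)_+\bigl\{f(x,v-2n(x)n(x)^\top v)-f(x,v)\bigr\}\\
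&+\rho\,\bigl\{\E f(x,W)-f(x,v)\bigr\}.
\end{align*}
The two kinds of jump are called bounces and refreshments. A bounce changes the sign of $\lambda(x,v)$ and preserves $n^\perp(x)v$.

The Zig-Zag Sampler has velocities in $\{-1,+1\}^N$ and extended generator
\[
\mathcal L^\varepsilon f(x,v)=v^\top\nabla_xf(x,v)+\varepsilon^{-1}\sum_{i=1}^N(v_i\partial_iU(x))_+\bigl\{f(x,F_iv)-f(x,v)\bigr\},
\]
where $F_i$ changes the sign of $v_i$. For this sampler we set $\rho=0$.

Either process is denoted by $(X_t,V_t)$, with the dependence on $\varepsilon$ suppressed, and we write $\lambda_t=\lambda(X_t,V_t)$. The speed $|V_t|$ changes only at refreshments. Hence, almost surely, the rates are bounded and there are finitely many events on each bounded time interval.

\subsection{The accumulated ascent}

Define
\[
\Lambda_t=\int_0^th(X_s,V_s)\,\dif s,\qquad
h(x,v)=\begin{cases}\lambda(x,v)_+&\text{for the Bouncy Particle Sampler},\\[2pt]
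\sum_{i}(v_i\partial_iU(x))_+&\text{for the Zig-Zag Sampler}.\end{cases}
\]
In the first case $\Lambda_t$ is the positive variation of $U(X)$ on $[0,t]$. In the second, the ascent is counted coordinate by coordinate. The next lemma is all that we need to know about the law of the bounce and flip times. It is proved in Appendix~\ref{app:ascent}.

\begin{lemma}\label{lem:ascent}
Let $G\subset\X$ be compact, let $T>0$, and suppose that $\E|V_0|^2\le R$. Let $\sigma\le T$ be a stopping time such that $X_t\in G$ for all $t\le\sigma$. Then, for either sampler,
\[
\E[\Lambda_\sigma]\le C\sqrt{\varepsilon(1+\rho)},
\]
where $C$ depends only on $U$, $G$, $T$ and $R$.
\end{lemma}

\section{Fluid limit of the Bouncy Particle Sampler}\label{sec:bps}

\subsection{Low refreshment rate}

Fix $\rho\ge0$, and let $\mathcal R=(T_k,W_k)_{k\ge1}$ be the schedule of refreshment times and refreshed velocities. For the sampler started from $z^\varepsilon=(x^\varepsilon,v^\varepsilon)$, the slow variables are
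\[
\Phi^\varepsilon_t(z^\varepsilon)=\bigl(X_t,\,n^\perp(X_t)V_t\bigr).
\]

We recall the limit constructed in \cite{ABKR}. The downhill reflection of a velocity $v$ is
\begin{equation}\label{eq:Bplus}
B_+(x)v=v-2\,(n(x)^\top v)_+\,n(x)=n^\perp(x)v-|n(x)^\top v|\,n(x).
\end{equation}
Given $z=(x,v)$ with $x\ne x^*$, put $x_0=x$, $T_0=0$ and $W_0=v$. At each time $T_k$ the velocity is set to $v_{T_k}=B_+(x_{T_k})W_k$. The path $(x_t,v_t)$ is in free flight, $\dot x=v$ and $\dot v=0$, for as long as $\lambda(x_t,v_t)<0$. From then until $T_{k+1}$ it slides according to
\begin{equation}\label{eq:geodesic}
\dot x=v,\qquad\dot v=-\frac{v^\top H(x)v}{|\nabla U(x)|^2}\,\nabla U(x).
\end{equation}
Equation \eqref{eq:geodesic} preserves the condition $\lambda=0$, and therefore also $U(x)$ and $|v|$. The construction can thus be continued unless a free flight runs into $x^*$, where \eqref{eq:geodesic} has no meaning. Let $\zeta\in(0,\infty]$ be the time at which this happens, and set
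\[
\Phi_t(z)=\bigl(x_t,\,n^\perp(x_t)v_t\bigr),\qquad t<\zeta.
\]
The proof of the following theorem is in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
Let $z=(x,v)$ with $x\ne x^*$, let $T>0$, and drive the sampler and the limit by the same schedule $\mathcal R$. On $\{T<\zeta\}$ there is a finite $C$, depending only on $U$, $z$, $T$ and $\mathcal R$, such that for all $\varepsilon>0$ and all $z^\varepsilon$,
\[
\E\bigl[\,1\wedge\|\Phi^\varepsilon(z^\varepsilon)-\Phi(z)\|_T\bigm|\mathcal R\,\bigr]\le C\bigl(1\wedge|z^\varepsilon-z|+\varepsilon^{1/2}\bigr).
\]
In particular, if $z^\varepsilon\to z$, then $\|\Phi^\varepsilon(z^\varepsilon)-\Phi(z)\|_T\to0$ in probability on $\{T<\zeta\}$.
\end{theorem}

\begin{remark}
The last assertion is Theorem 3.1 of \cite{ABKR}. The condition $T<\zeta$ says only that the limit is defined on $[0,T]$, and is implicit there. If $N\ge2$, a refreshed velocity almost surely does not point at $x^*$. In that case $\zeta=\infty$ almost surely, unless the initial velocity $B_+(x)v$ points exactly at $x^*$.
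\end{remark}

\subsection{High refreshment rate}

By \eqref{eq:Bplus}, the mean downhill reflection of a refreshed velocity is
\begin{equation}\label{eq:b}
b(x):=\E[B_+(x)W]=-\E|n(x)^\top W|\;n(x)=-\sqrt{2/\pi}\;n(x).
\end{equation}
Let $\phi_t(x)$ be the flow of $\dot x=b(x)$ on $\X$. Along it, $U$ decreases at rate $\sqrt{2/\pi}\,|\nabla U|$, so $\tau(x;\gamma)$ is finite. See Appendix~\ref{app:high} for the proof of the next result.

\begin{theorem}\label{thm:high}
Let $\gamma>0$ and $U(x)>U(x^*)+\gamma$. There is a constant $C=C(U,x,\gamma)$ such that, for all $\varepsilon>0$, $\rho\ge1$ and $x^\varepsilon$, the sampler started from $X_0=x^\varepsilon$ and $V_0\sim\mathcal N(0,I_N)$ satisfies
\[
\E\bigl[\,1\wedge\|X-\phi(x)\|_{\tau(x;\gamma)}\bigr]\le C\bigl(|x^\varepsilon-x|+\rho^{-1/2}+(\varepsilon\rho)^{1/2}\bigr).
\]
In particular, if $x^\varepsilon\to x$, $\rho\to\infty$ and $\varepsilon\rho\to0$, then $X\to\phi(x)$ in probability, uniformly on $[0,\tau(x;\gamma)]$.
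\end{theorem}

\begin{remark}
This is Theorem 3.4 of \cite{ABKR}, with one correction. The September 2025 version of that paper states the speed as $1/\sqrt{2\pi}$. Its proof, like ours, identifies the drift as the mean of $B_+(x)W$, and by \eqref{eq:b} this mean has length $2/\sqrt{2\pi}$. The limit follows the stated curve at twice the stated speed.
\end{remark}

\section{Fluid limit of the Zig-Zag Sampler}\label{sec:zz}

\subsection{Steepest descent and the quadratic program}

For $v\in[-1,1]^N$, define the shortfall from steepest descent by
\begin{equation}\label{eq:r}
r(x,v)=\sum_{i=1}^N\bigl(v_i\partial_iU(x)+|\partial_iU(x)|\bigr)=\max_{u\in[-1,1]^N}(v-u)^\top\nabla U(x).
\end{equation}
At the vertices of the cube it is twice the rate of ascent:
\begin{equation}\label{eq:rh}
r(x,v)=2h(x,v),\qquad v\in\{-1,+1\}^N.
\end{equation}
The velocities of steepest descent form the set
\[
S(x)=\{v\in[-1,1]^N:r(x,v)=0\}.
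\]
Let $K=\{k:\partial_kU(x)=0\}$ be the set of tangency coordinates and $J$ its complement. Then $S(x)$ is the face of the cube on which $v_j=-\sgn\partial_jU(x)$ for all $j\in J$. For $x\in\X$, let
\[
v^*(x)=\operatorname*{arg\,min}_{v\in S(x)}\;v^\top H(x)v .
\]
Equivalently, $v^*_J$ is given by the sign rule, and $v_K^*$ minimises $\frac12v_K^\top H_{KK}v_K+(H_{KJ}v^*_J)^\top v_K$ over $[-1,1]^K$. This is the quadratic program of \cite[Section 4.2]{ABKR}. Minimality in the $k$-th coordinate gives
\begin{equation}\label{eq:kkt}
v^*_k\,(Hv^*)_k+|(Hv^*)_k|=0,\qquad k\in K.
\end{equation}

\subsection{The limit process}

Consider the differential inclusion
\begin{equation}\label{eq:inclusion}
\dot y_t\in S(y_t)\quad\text{for almost every }t\ge0,
\end{equation}
whose solutions are understood to be absolutely continuous. The next two results are proved in Appendix~\ref{app:zz}.

\begin{proposition}\label{prop:flow}
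For each $x\in\R^N$, \eqref{eq:inclusion} has exactly one solution $\phi_t(x)$ started from $x$, and $\tau(x;\gamma)<\infty$ for all $\gamma>0$. At every time $t$ with $\phi_t(x)\ne x^*$, this solution has right derivative $v^*(\phi_t(x))$.
\end{proposition}

\begin{theorem}\label{thm:zz}
Let $\gamma>0$ and $U(x)>U(x^*)+\gamma$. There is a constant $C=C(U,x,\gamma)$ such that, for all $\varepsilon>0$ and $x^\varepsilon$, the Zig-Zag Sampler started from $X_0=x^\varepsilon$ with any law for $V_0$ satisfies
\[
\E\bigl[\,1\wedge\|X-\phi(x)\|_{\tau(x;\gamma)}\bigr]\le C\bigl(|x^\varepsilon-x|+\varepsilon^{1/4}\bigr).
\]
In particular, if $x^\varepsilon\to x$, then $X\to\phi(x)$ in probability, uniformly on $[0,\tau(x;\gamma)]$.
\end{theorem}

\subsection{The diagonally dominant case}

Suppose, as in Theorem 4.1 of \cite{ABKR}, that $H_{kk}>\sum_{j\ne k}|H_{kj}|$ for every tangency coordinate $k$. If $|v_k^*|=1$ for some $k\in K$, then $v^*_k(Hv^*)_k>0$, contrary to \eqref{eq:kkt}. So $|v_k^*|<1$ for all $k\in K$, and \eqref{eq:kkt} forces $(Hv^*)_K=0$. That is,
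\[
v^*_J=-\sgn\nabla_JU(x),\qquad v_K^*=-H_{KK}^{-1}H_{KJ}\,v^*_J .
\]
The piecewise smooth flow of \cite{ABKR} is defined by this velocity. Since the velocity lies in $S(x)$, that flow solves \eqref{eq:inclusion} and equals $\phi$. Theorem~\ref{thm:zz} therefore contains Theorem 4.1 of \cite{ABKR}.

\begin{remark}
Without diagonal dominance, the limit may cross a surface $\{\partial_kU=0\}$, or leave it after sliding along it; examples are given in \cite[Section 4.4]{ABKR}. Theorem~\ref{thm:zz} covers these cases, because its proof never refers to the set $K$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The three fluid limits have a common cause: at low temperature the samplers can climb only a little. For the Zig-Zag Sampler, and for the Bouncy Particle Sampler between refreshments, the rest of the argument is deterministic. The same limits therefore hold for any other rule for timing the flips or bounces, provided that there are finitely many of them in bounded time and that the accumulated ascent tends to zero. Convexity plays no part in Lemma~\ref{lem:ascent} or in Theorem~\ref{thm:high}. It enters the convergence proofs only through the two pathwise estimates, Lemmas~\ref{lem:reflect} and~\ref{lem:stable}.

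We do not claim that our rates are sharp. Nor have we revisited the complementary results of \cite{ABKR} on the number of events, including those for the Forward Event-Chain and Coordinate Samplers. The fluid limits do not depend on them.

\appendix

\section{Proofs of the fluid limits}\label{app}

All three theorems use the same localisation. Let $y:[0,T]\to O$ be a continuous path in an open set $O\subset\R^d$. Choose $\delta\in(0,1]$ so that the closed $\delta$-neighbourhood of $y([0,T])$ lies in $O$, and call this compact set the \emph{tube}. For a continuous path $Y$ with $|Y_0-y_0|<\delta$, put
\[
\sigma=T\wedge\inf\{t:|Y_t-y_t|\ge\delta\}.
\]
For $t\le\sigma$, the segment from $y_t$ to $Y_t$ lies in the tube. Moreover,
\begin{equation}\label{eq:local}
1\wedge\|Y-y\|_T\le\delta^{-1}\|Y-y\|_\sigma,
\end{equation}
since the right-hand side equals $1$ when $\sigma<T$. So only the path up to time $\sigma$ matters. If in addition $\dot y=F(y)$ with $F$ locally Lipschitz on $O$, then $F$ is Lipschitz on the tube, and Gronwall's inequality gives
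\begin{equation}\label{eq:gronwall}
\|Y-y\|_\sigma\le C\,|Y_0-y_0|+C\sup_{t\le\sigma}\Bigl|Y_t-Y_0-\int_0^tF(Y_s)\,\dif s\Bigr|.
\end{equation}

Constants $C$ may change from line to line. In the proofs of the theorems they depend only on $U$, $T$ and the limit path. The left-hand sides in the theorems are at most $1$. After enlarging $C$, we may therefore assume that the sampler starts within any fixed distance of the starting point of the limit.

\subsection{Proof of Lemma~\ref{lem:ascent}}\label{app:ascent}

\begin{proof}
A bounce changes $\lambda$ by $-2\lambda$, a flip of $v_i$ changes it by $-2v_i\partial_iU$, and a refreshment gives it mean zero. For the Zig-Zag Sampler we also have $\sum_i(v_i\partial_iU)_+^2\ge h^2/N$. Hence, for both samplers,
\[
\mathcal L^\varepsilon\lambda\le v^\top Hv-\rho\lambda-\frac{2}{N\varepsilon}\,h^2\qquad\text{for }x\in\X.
\]
The speed $|V_t|$ is either $|V_0|$ or the norm of the latest refreshed velocity, so
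\begin{equation}\label{eq:speed}
\E|V_t|^2\le R+N,\qquad\E\|V\|_T^2\le R+N\rho T.
\end{equation}
These bounds make the total variation of $\lambda_t$ on $[0,\sigma]$ integrable. Dynkin's formula therefore applies, and gives
\[
\frac2{N\varepsilon}\,\E\int_0^\sigma h(X_s,V_s)^2\,\dif s
\le\E[\lambda_0-\lambda_\sigma]+\E\int_0^\sigma\bigl(V_s^\top H(X_s)V_s-\rho\lambda_s\bigr)\dif s\le C(1+\rho).
\]
The claim follows, because $\Lambda_\sigma^2\le T\int_0^\sigma h(X_s,V_s)^2\,\dif s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Consider a trajectory of the Bouncy Particle Sampler without refreshment, and set
\[
q_t=V_t^\top H(X_t)V_t,\qquad a_t=-|\lambda_0|+\int_0^tq_s\,\dif s,\qquad\ell_t=a_t\wedge0.
\]
The next lemma shows that the continuous function $\ell$ is a good substitute for the oscillating function $\lambda$.

\begin{lemma}\label{lem:reflect}
If $X$ stays in a compact subset of $\X$ on which \eqref{eq:kappa} holds up to time $t$, then
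\[
\int_0^t|\lambda_s-\ell_s|\,\dif s\le4\,(\overline\kappa/\underline\kappa)\,\Lambda_t.
\]
\end{lemma}

\begin{proof}
Between bounces $\dot\lambda=q\ge0$, and bounces do not change $|\lambda|$. Hence $|\lambda_s|\ge|\lambda_0|-\int_0^sq=-a_s$, and so $|\ell_s|\le|\lambda_s|$. The functions $\lambda^2$ and $\ell^2$ are absolutely continuous, agree at time $0$, and have derivatives $2\lambda q$ and $2\ell q$. For $\xi=\lambda-\ell$ we deduce that
\[
\xi\le\lambda+|\lambda|=2\lambda_+,\qquad\int_0^t\xi q\,\dif s=\tfrac12(\lambda_t^2-\ell_t^2)\ge0.
\]
Since $|\xi|=2\xi_+-\xi$, it follows that $\int_0^t|\xi|\,q\,\dif s\le4\int_0^t\lambda_+q\,\dif s$. Now use $\underline\kappa|V_0|^2\le q\le\overline\kappa|V_0|^2$. If $V_0=0$, both sides of the claim vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Suppose first that there is no refreshment. The process
\[
Y_t=\bigl(X_t,\ n^\perp(X_t)V_t,\ a_t\bigr)
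\]
does not jump at bounces. Between them, $\dot Y=f(X,V)$, where
\[
f(x,v)=\Bigl(v,\ \sum_{i=1}^Nv_i\,\partial_in^\perp(x)\,v,\ v^\top H(x)v\Bigr).
\]
On $O=\X\times\R^N\times\R$, define
\[
w(x,p,a)=p+\frac{a\wedge0}{|\nabla U(x)|}\,n(x),\qquad F(x,p,a)=f\bigl(x,w(x,p,a)\bigr).
\]
As $U\in C^3(\X)$, the maps $f$, $w$ and $F$ are locally Lipschitz. Splitting $V_t$ into its tangential and normal parts, we find
\begin{equation}\label{eq:Vw}
V_t-w(Y_t)=\frac{\lambda_t-\ell_t}{|\nabla U(X_t)|}\,n(X_t).
\end{equation}

Let $y_t$ be built from the limit path $(x_t,v_t)$ in the same way as $Y_t$ is built from $(X_t,V_t)$. Both in free flight and in \eqref{eq:geodesic} we have $n^\perp(x_t)\dot v_t=0$, so $\dot y_t=f(x_t,v_t)$. Along the limit path, $\lambda=a\le0$ during free flight, and $\lambda=0\le a$ afterwards because $a$ is non-decreasing. Thus $\lambda=a\wedge0$ throughout, and the identity \eqref{eq:Vw} for this path reads $v_t=w(y_t)$. Consequently,
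\[
\dot y=F(y)\qquad\text{on the whole of }[0,T].
\]

Localise around $y$. By \eqref{eq:Bplus}, $y_0=(x,n^\perp(x)v,-|\lambda(x,v)|)$. This is a locally Lipschitz function of $z$, and $Y_0$ is the same function of $z^\varepsilon$. Hence $|Y_0-y_0|\le C|z^\varepsilon-z|$. Up to time $\sigma$, both $V$ and $w(Y)$ are bounded, so \eqref{eq:Vw} and Lemma~\ref{lem:reflect} yield
\[
\int_0^\sigma|\dot Y_s-F(Y_s)|\,\dif s\le C\int_0^\sigma|V_s-w(Y_s)|\,\dif s\le C\Lambda_\sigma .
\]
The first two components of $Y$ and $y$ are $\Phi^\varepsilon(z^\varepsilon)$ and $\Phi(z)$. By \eqref{eq:local}, \eqref{eq:gronwall} and Lemma~\ref{lem:ascent},
\begin{equation}\label{eq:norefresh}
\E\bigl[1\wedge\|\Phi^\varepsilon(z^\varepsilon)-\Phi(z)\|_T\bigr]\le C\bigl(1\wedge|z^\varepsilon-z|+\varepsilon^{1/2}\bigr)\qquad\text{for all }z^\varepsilon .
\end{equation}

In general, condition on $\mathcal R$. For each of the finitely many $k$ with $T_k\le T$, let $e_k$ be the conditional mean of $1\wedge\sup|\Phi^\varepsilon_t-\Phi_t|$, the supremum being over $[T_k,T_{k+1})\cap[0,T]$. Then \eqref{eq:norefresh} bounds $e_0$. For $k\ge1$, the sampler and the limit restart from $(X_{T_k},W_k)$ and $(x_{T_k},W_k)$. Since the positions are continuous, the Markov property and \eqref{eq:norefresh} give $e_k\le C(e_{k-1}+\varepsilon^{1/2})$. Iterating and summing over $k$ proves the stated bound. Convergence in probability follows by bounded convergence.
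\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

\begin{proof}
Localise with $O=\X$, $y=\phi(x)$, $T=\tau(x;\gamma)$ and $Y=X$. Let $\bar V_t=B_+(X_t)V_t$. By \eqref{eq:Bplus}, we have $|\bar V|=|V|$ and $|V-\bar V|=2\lambda_+/|\nabla U(X)|$, so
\begin{equation}\label{eq:VVbar}
\int_0^\sigma|V_s-\bar V_s|\,\dif s\le C\Lambda_\sigma .
\end{equation}

Again by \eqref{eq:Bplus}, $\bar V$ does not jump at bounces. Up to time $\sigma$ it is absolutely continuous between refreshments, with a derivative $\beta_s$ satisfying $|\beta_s|\le C|V_s|^2$. At a refreshment it is replaced by a vector with conditional mean $b(X)$. Compensating these jumps, we obtain for $t\le\sigma$
\[
\bar V_t-\bar V_0=\int_0^t\beta_s\,\dif s+\rho\int_0^t\bigl(b(X_s)-\bar V_s\bigr)\dif s+M_t,
\]
where $M$ is a martingale with $\E|M_\sigma|^2\le2\rho\int_0^T(\E|W|^2+\E|V_s|^2)\,\dif s\le C\rho$. By Doob's inequality and \eqref{eq:speed}, each of $\|M\|_\sigma$, $\|\bar V\|_\sigma$ and $\int_0^\sigma|\beta_s|\,\dif s$ has mean at most $C\rho^{1/2}$. Divide the identity by $\rho$ and combine it with \eqref{eq:VVbar} and Lemma~\ref{lem:ascent}:
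\[
\E\sup_{t\le\sigma}\Bigl|X_t-X_0-\int_0^tb(X_s)\,\dif s\Bigr|\le C\bigl(\rho^{-1/2}+(\varepsilon\rho)^{1/2}\bigr).
\]
As $b$ is locally Lipschitz on $\X$, the theorem follows from \eqref{eq:local} and \eqref{eq:gronwall}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:flow} and Theorem~\ref{thm:zz}}\label{app:zz}

Both results rest on one deterministic estimate.

\begin{lemma}\label{lem:stable}
Let $y:[0,T]\to\X$ solve \eqref{eq:inclusion}, and localise around $y$ with $O=\X$. Every absolutely continuous path $Y$ with $|Y_0-y_0|<\delta$ and $\dot Y\in[-1,1]^N$ almost everywhere satisfies
\[
|Y_t-y_t|^2\le C\Bigl(|Y_0-y_0|^2+\int_0^tr(Y_s,\dot Y_s)\,\dif s\Bigr),\qquad t\le\sigma .
\]
\end{lemma}

\begin{proof}
Put $e=Y-y$, $g=\nabla U(Y)-\nabla U(y)$ and $D=e^\top g$. For $t\le\sigma$, the segment from $y_t$ to $Y_t$ lies in the tube. By \eqref{eq:kappa} and Taylor's theorem,
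\[
\underline\kappa|e|^2\le D\le\overline\kappa|e|^2,\qquad|H(Y)e-g|+|H(y)e-g|\le C|e|^2 .
\]
Hence, almost everywhere,
\[
\dot D=\dot e^\top g+\dot Y^\top H(Y)e-\dot y^\top H(y)e\le2\,\dot e^\top g+CD.
\]
Both velocities lie in the cube, so \eqref{eq:r} gives
\[
\dot e^\top g=(\dot Y-\dot y)^\top\nabla U(Y)+(\dot y-\dot Y)^\top\nabla U(y)\le r(Y,\dot Y)+r(y,\dot y)=r(Y,\dot Y).
\]
Apply Gronwall's inequality to $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
We use the standard existence theorem for differential inclusions \cite[Chapter 2, Section 1]{AC}: if a set-valued map from $\R^N$ to $\R^N$ is bounded, has a closed graph and takes non-empty convex values, then the inclusion has a solution on $[0,\infty)$ from every starting point. It applies to $S$, whose values are faces of the cube and whose graph is closed because $r$ is continuous.

Along any solution $y$, we have $\frac{\dif}{\dif t}U(y_t)=-\sum_i|\partial_iU(y_t)|$ almost everywhere. So $y$ reaches $\{U\le U(x^*)+\gamma\}$ in finite time, and it stays at $x^*$ if it ever arrives there. By Lemma~\ref{lem:stable} and \eqref{eq:local}, any other solution with the same starting point agrees with $y$ until that arrival. This proves uniqueness.

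To find the right derivative, we may shift time and take $t=0$ and $x\ne x^*$. Let $v=v^*(x)$ and $Y_s=x+sv$, and consider the terms of $r(Y_s,v)$ in \eqref{eq:r}. For $j\in J$, the $j$-th term vanishes for small $s$, since $\partial_jU$ keeps its sign. For $k\in K$, we have $\partial_kU(Y_s)=s\,(H(x)v)_k+O(s^2)$, so the $k$-th term is $O(s^2)$ by \eqref{eq:kkt}. Lemma~\ref{lem:stable} now gives $|\phi_s(x)-x-sv|^2=O(s^3)$ as $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zz}]
Apply Lemma~\ref{lem:stable} with $y=\phi(x)$, $T=\tau(x;\gamma)$ and $Y=X$. By \eqref{eq:rh} and Lemma~\ref{lem:ascent},
\[
\E\|X-\phi(x)\|_\sigma^2\le C\bigl(|x^\varepsilon-x|^2+2\,\E[\Lambda_\sigma]\bigr)\le C\bigl(|x^\varepsilon-x|^2+\varepsilon^{1/2}\bigr).
\]
The claim follows from \eqref{eq:local} and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
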